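# An asymptotically exact closed form for Chvátal–Gomory-tier cuts over polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the strength of $p$ tiers of Chvátal–Gomory (CG) cuts over a rational polytope $P$. A tier combines earlier cuts with total weight at most one, adds any inequality valid for $P$, and rounds. This extends the single-row recursion of Glover and Sherali. For an integral vector $\pi$, let $z_D$ be the maximum of $\pi x$ over the points of $P$ whose coordinates are multiples of $1/D$. We prove that the strongest tier-$p$ cut with normal $\pi$ has right-hand side $\max_D\{z_D-p(1-1/D)\}$, up to an error of $p^{5/6}$ times a polynomial in the input length and $\log p$.

For the minimization of a rational piecewise linear convex function over an integral polytope, in epigraph form, the same formula gives the bound attained by $p$ complete rounds of CG cuts. It yields the Chvátal rank of the optimal bound within a factor $1+\varepsilon$ and an additive polynomial, in polynomial time if the dimension is fixed. For any rational polytope with a full-dimensional integer hull, polynomially many stages of cuts given by the formula determine the Chvátal rank within a factor $2+\varepsilon$ and an additive polynomial.

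## 1. Introduction

In this paper, we study how much a long sequence of Chvátal–Gomory (CG) cuts [5,15] can achieve, and whether this can be found without generating the sequence. Glover and Sherali [14] did so for one recursion, in which a source row is scaled and rounded $p$ times in succession. They wrote the resulting *CG-tier cut* in closed form and selected its parameters to make it deep in prescribed directions. We consider the corresponding question when every tier may draw on all constraints and all earlier cuts.

The answer is governed by denominators. For a rational polytope $P\subseteq\mathbb R^n$ and $\pi\in\mathbb Z^n$, put

$$z_D(\pi)=\max\{\pi x:\ x\in P,\ Dx\in\mathbb Z^n\},\qquad F_p(\pi)=\max_{D=1,2,\dots}\Big\{z_D(\pi)-p\Big(1-\frac1D\Big)\Big\},\tag{1}$$

with $\max\emptyset=-\infty$. A short argument shows that a tier gains at most $1-1/D$ against a point of denominator $D$. Our main result is that, up to lower-order terms, this is the only obstruction. The strongest tier-$p$ cut with normal $\pi$ has right-hand side $F_p(\pi)$, up to an error that is sublinear in $p$ and polynomial in the input length (Proposition 1).

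This has consequences for the unrestricted CG procedure. Suppose that an integral inequality $\pi x\le\beta$ is valid for the integer points of $P$, and let

$$p^*=\max\Big\{0,\ \max_{D\ge2}\ \frac{D}{D-1}\,\big(z_D(\pi)-\beta\big)\Big\}.\tag{2}$$

Its Chvátal rank is at most $(1+\varepsilon)p^*$ plus a polynomial in the input length and $1/\varepsilon$. The rank is at least $p^*$ under a ray condition, which holds for the epigraph formulation of convex minimization over an integral polytope (Proposition 2). Without that condition, a single use of (1) need not be tight. If the integer hull is full-dimensional, however, repeated use of (1) keeps pace with complete rounds within a factor $2+\varepsilon$, apart from polynomially many extra stages (Proposition 3).

Earlier general results on Chvátal rank are mostly worst-case bounds. The results of Cook et al. [8,9] bound the rank of an inequality by $(1+g)n^{O(n)}$, where $g$ is its integrality gap. For polytopes in the unit cube, Eisenbrand and Schulz [12] proved the bound $O(n^2\log n)$. Del Pia [10] improved it to $O(n^2)$, matching the examples of Rothvoß and Sanità [20]. Conforti et al. [7] characterized the integer hulls that have relaxations of arbitrarily large rank. On the computational side, separation over the first closure is NP-hard [11], while that closure can be constructed in polynomial time in fixed dimension [4]. These results do not identify the leading constant in the number of rounds for a given instance. That number can be exponential in the input length even in the plane, and this is the regime in which our error terms are negligible.

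We use several ideas from earlier work. The lower bound for complete rounds is a protection argument of the kind introduced by Chvátal, Cook and Hartmann [6]. Bhardwaj and Narayanan [3] combined a barrier on slightly relaxed constraints with Banaszczyk's transference theorem [1] to prove that split rank is polynomial. We use the same two tools, here to control the fractional parts of many cuts at once. Finally, in the space of inequalities, (1) has the form of a Fine adjoint of a polyhedron [13], which suggested the formula.

The rest of the paper proceeds as follows. Section 2 defines tier cuts and derives the closed form. Section 3 applies it to complete rounds, Section 4 gives examples, and Section 5 lists what remains open. The proof of Proposition 3 is in the appendix.

## 2. Derivation of the closed form

Let $P=\{x\in\mathbb R^n:Ax\le b\}$ be a nonempty polytope with $A$ and $b$ integral, and let $P_I$ be its integer hull. An affine function $f$ stands for the inequality $f\ge0$, and is called *integral* if its coefficients and constant term are integers. A *CG cut* of $P$ is an integral $f$ with $f+1>0$ on $P$. We write $P^{(t)}$ for the result of $t$ rounds, each of which adds all CG cuts. The *Chvátal rank* of an inequality is the least $t$ for which it holds on $P^{(t)}$. That of $P$ is the least $t$ with $P^{(t)}=P_I$.

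The *tier-0 cuts* are the integral functions that are nonnegative on $P$. An integral $f$ is a *tier-$(t+1)$ cut* if there are tier-$t$ cuts $f_i$ and weights $\lambda_i\ge0$ such that

$$\sum_i\lambda_i\le1\quad\text{and}\quad f+1>\sum_i\lambda_if_i\ \text{ on }P.\tag{3}$$

Every tier contains the preceding one, and tier-$t$ cuts hold on $P^{(t)}$. Let $G_p(\pi)$ be the least integer $\beta$ for which $\beta-\pi x$ is a tier-$p$ cut.

The recursion of [14] has the form (3). Its cut at level $k$ has slack $f_k=a_0^k-\sum_ia_i^kx_i$ on the source row, and $f_0=0$. With the scaling parameter $d-k\ge1$, the next slack is

$$f_{k+1}=f_k+\sum_i\Big\lceil \frac{a_i^k}{d-k}\Big\rceil x_i-\Big\lceil \frac{a_0^k}{d-k}\Big\rceil>\Big(1-\frac1{d-k}\Big)f_k-1$$

at every nonnegative solution of the source row.

The maxima over $D$ in (1) and (2) are attained, since $z_D$ equals the linear programming value when $D$ is a denominator of an optimal vertex. We begin with the obstruction.

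**Lemma 1.** *If $f$ is a tier-$t$ cut, $x\in P$ and $Dx\in\mathbb Z^n$, then $f(x)\ge-t(1-1/D)$. Hence $G_p(\pi)\ge F_p(\pi)$.*

**Proof.** This is clear for $t=0$. If it holds for $t$, then (3) gives $f(x)>-1-t(1-1/D)$. Both sides are multiples of $1/D$, so they differ by at least $1/D$. □

For the converse, we need cuts whose right-hand sides lose almost $1-1/D$ when rounded. Let $\langle\alpha\rangle$ denote the distance from $\alpha$ to the nearest integer. We use the following consequence of Banaszczyk's theorem [1, Theorem 2.3], in the form given in [3, Lemma 2].

> **(T)** Let $\|\cdot\|$ be a Euclidean norm on $\mathbb R^n$ with dual norm $\|\cdot\|^*$. For every $y\notin\mathbb Z^n$ there is a nonzero $h\in\mathbb Z^n$ with $\langle hy\rangle/\|h\|^*\ge\operatorname{dist}(y,\mathbb Z^n)/(6n)$.

Some positive integer multiple of $\langle hy\rangle$ lies in $[1/4,1/2]$. Thus, if $\operatorname{dist}(y,\mathbb Z^n)\ge1/N$, a multiple of $h$ satisfies

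$$\langle hy\rangle\ge1/4,\qquad\|h\|^*\le3nN.\tag{4}$$

Fix an integer $N\ge2$, and put $\ell=\lceil\log_2N\rceil$ and $B=12n\ell^2N^2$.

**Lemma 2.** *Let $1\le D\le N$, and suppose that $\operatorname{dist}(jx,\mathbb Z^n)\ge1/N$ for $1\le j<D$. For every real $c$ there is a finite set of integral vectors $h$, whose convex hull contains $0$, each of which satisfies $\|h\|^*\le B$ and*

$$\lfloor c+hx\rfloor\le c+hx-\Big(1-\frac1D-\frac1N\Big).\tag{5}$$

**Proof.** Put $Q=4\ell N$ and start with $V=1$. While $V<D$, perform the following step, indexed by $i$. Choose $h_i$ as in (4) for $y=Vx$. By Dirichlet's theorem, choose coprime integers $u_i,v_i$ with $1\le v_i\le Q$ and $|v_ih_ix-u_i|\le1/Q$. If $v_i$ divided $V$, we would have $\langle Vh_ix\rangle\le V/Q<1/4$, contrary to (4). Replace $V$ by $\operatorname{lcm}(V,v_i)$, which at least doubles it.

After at most $\ell$ steps we have $V\ge D$, and the fractions $u_i/v_i$ generate all multiples of $1/V$ modulo one. Choose a multiple $\alpha$ of $1/V$ with

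$$1-\frac1V-\frac1{2N}\le c+\alpha<1-\frac1{2N},$$

and write $\alpha\equiv\sum_ik_iu_i/v_i\pmod1$ with integers $0\le k_i<v_i$. Take all vectors $h=\sum_ik_i'h_i$ with $k_i'\in\{k_i,\,k_i-v_i\}$. (If $D=1$, this is just $h=0$.)

Their convex hull contains $0$, and $\|h\|^*\le\ell Q\cdot3nN=B$. Modulo one, each $hx$ is within $\ell/Q=1/(4N)$ of $\alpha$. Therefore $c+hx$ is an integer plus a number in $[1-1/V-1/N,\,1)$, which gives (5). □

We next construct smooth upper bounds on the right-hand sides of all cuts simultaneously. Fix $\pi\in\mathbb Z^n$ and an integer $p\ge1$. Let $S\ge2$ be an integer that bounds $|\pi x|$ and every $|b_i-A_ix|$ on the polytope $\{x:Ax\le b+\mathbf1\}$. It can be chosen with $\log S$ polynomial in the encoding length of $(A,b,\pi)$. Define the affine function

$$\kappa(x)=\frac{F_p(\pi)-\pi x+p+1}{p}.$$

By (1),

$$\kappa(x)\ge\frac1D+\frac1p\quad\text{whenever }x\in P\text{ and }Dx\in\mathbb Z^n.\tag{6}$$

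Rational points are dense in $P$, so $\kappa\ge1/p$ on $P$. Hence $P$ lies in the bounded open set

$$U=\{x:\ Ax<b+\tfrac1N\mathbf1,\ \kappa(x)>0\}.$$

Let $\phi$ be an $n$-self-concordant barrier for $U$ [16,19], normalized to have minimum $0$, and let $\|v\|_x=(v^{\mathsf T}\nabla^2\phi(x)v)^{1/2}$. The function $\phi$ tends to infinity at the boundary of $U$ and has a positive definite Hessian. For $x\in U$, it has the following standard properties [18, Chapter 4].

- **(B1)** If $\|y-x\|_x<1$, then $y\in U$.
- **(B2)** For $y\in U$, $\phi(y)\ge\phi(x)+\nabla\phi(x)(y-x)+\omega(\|y-x\|_x)$, where $\omega(\tau)=\tau-\ln(1+\tau)$.
- **(B3)** For $y\in\overline U$ and $0\le\alpha<1$, $\phi(x+\alpha(y-x))\le\phi(x)-n\ln(1-\alpha)$.

Let $x^c$ minimize $\phi$. For $x\in P$, the point $x+(x-x^c)/(2NS)$ lies in $\overline U$, by the choice of $S$. Thus (B3) gives

$$\phi\le\Omega:=n\ln(1+2NS)\quad\text{on }P.\tag{7}$$

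With $\rho=NB^2$, define for $a\in\mathbb R^n$ and $t=0,1,\dots$

$$\Psi_t(a)=\max_{x\in U}\Big\{ax+t\Big(\kappa(x)-1+\frac3N\Big)+\rho\big(\Omega-\phi(x)\big)\Big\}.\tag{8}$$

**Lemma 3.** *If $\bar x$ attains the maximum in (8) and $\|h\|_{\bar x}^*\le B$, then*

$$\Psi_t(a+h)\le\Psi_t(a)+h\bar x+1/N.$$

**Proof.** The maximand in (8) is an affine function minus $\rho\phi$, and its gradient vanishes at $\bar x$. By (B2), its value at $y$ is at most $\Psi_t(a)-\rho\,\omega(\|y-\bar x\|_{\bar x})$. With $\sigma=B/\rho\le1/2$, we obtain

$$\Psi_t(a+h)-\Psi_t(a)-h\bar x\le\rho\sup_{\tau\ge0}\{\sigma\tau-\omega(\tau)\}=\rho\,(-\sigma-\ln(1-\sigma))\le\rho\sigma^2=\frac1N.\qquad\square$$

**Lemma 4.** *For all $t\ge0$ and $a\in\mathbb Z^n$, the function $\lfloor\Psi_t(a)\rfloor-ax$ is a tier-$(t+1)$ cut.*

**Proof.** By (7), $\Psi_0(a)\ge ax$ on $P$, which settles $t=0$. Assume the assertion for $t$, fix $a\in\mathbb Z^n$, and let $\bar x$ attain $\Psi_t(a)$. Measure distances in the norm $\|\cdot\|_{\bar x}$. Let $D$ be the least $j\in\{1,\dots,N\}$ with $\operatorname{dist}(j\bar x,\mathbb Z^n)<1/N$, and let $D=N$ if there is none. We claim that

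$$\kappa(\bar x)\ge1/D-1/N.\tag{9}$$

If there is no such $j$, this holds because $\kappa(\bar x)>0$. Otherwise there is a point $y$ with $Dy\in\mathbb Z^n$ and $\|y-\bar x\|_{\bar x}<1/N$. By (B1), $y\in U$. Each $A_iy$ is a multiple of $1/D$ that is less than $b_i+1/N$, and so $y\in P$. Hence $\kappa(y)\ge1/D$ by (6). The affine function $\kappa$ is positive on the open unit ball about $\bar x$, which implies $\kappa(y)\le(1+1/N)\kappa(\bar x)$. This proves (9).

Apply Lemma 2 to $\bar x$, $D$ and $c=\Psi_t(a)+1/N$. Choose convex weights $\lambda_h$ on the resulting vectors with $\sum_h\lambda_hh=0$. By Lemma 3, (5) and (9),

$$\begin{aligned}\sum_h\lambda_h\lfloor\Psi_t(a+h)\rfloor&\le\sum_h\lambda_h\lfloor c+h\bar x\rfloor\le\Psi_t(a)-1+\frac1D+\frac2N\\&\le\Psi_t(a)+\kappa(\bar x)-1+\frac3N\le\Psi_{t+1}(a).\end{aligned}$$

The last inequality follows by using $\bar x$ in the definition of $\Psi_{t+1}(a)$. Therefore, for every $x$,

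$$\lfloor\Psi_{t+1}(a)\rfloor-ax+1>\sum_h\lambda_h\big(\lfloor\Psi_t(a+h)\rfloor-(a+h)x\big),$$

which is (3). □

These lemmas give the main result.

**Proposition 1.** *For every nonempty rational polytope $P$, every $\pi\in\mathbb Z^n$, and all integers $p\ge1$ and $N\ge2$,*

$$F_p(\pi)\le G_p(\pi)\le F_p(\pi)+\frac{3p}N+E(N,S),\tag{10}$$

*where $E(N,S)=2+144\,n^3N^5\lceil\log_2N\rceil^4\ln(1+2NS)$. In particular,*

$$G_p(\pi)=F_p(\pi)+O\big(p^{5/6}\,n^3\log^4(2p)\,\log(pS)\big),\tag{11}$$

*with an absolute implied constant.*

**Proof.** The left inequality is Lemma 1. The function $\pi x+p(\kappa(x)-1)$ is constant and equals $F_p(\pi)+1$. Since $\phi\ge0$,

$$\Psi_p(\pi)\le F_p(\pi)+1+3p/N+\rho\Omega.$$

Also $\Psi_{p-1}(\pi)\le\Psi_p(\pi)+1$, because $\kappa>0$ on $U$. Lemma 4 gives $G_p(\pi)\le\Psi_{p-1}(\pi)$, and (10) follows. For (11), take $N=\lceil p^{1/6}\rceil+1$. □

## 3. The determination of the number of rounds

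Complete rounds may put arbitrary nonnegative weights on earlier cuts. We first use this freedom to remove the error left by (10). Let $\beta$ be an integer with $\pi x\le\beta$ on $P\cap\mathbb Z^n$, and enlarge $S$ so that $|\beta|\le S$.

**Lemma 5.** *There is an integer $w=O(n^3\log(nS))$ with the following property. If $1\le g\le2S$ is an integer and $\pi x\le\beta+g$ holds on $P^{(t)}$, then $\pi x\le\beta+\lfloor g/2\rfloor$ holds after $2g+2w+1$ further rounds.*

**Proof.** Take $w=\lceil Cn^3\ln(nS)\rceil$, with the absolute constant $C$ large enough that $E(24,4wS)\le w/4$. Put $M=\lceil w/g\rceil$, so that $M\le w\le Mg\le g+w$. The polytope $P_1=P\cap\{\pi x\le\beta+g\}$ contains $P^{(t)}$, and we may assume that it is nonempty.

Apply Proposition 1 to $P_1$ and $M\pi$, with $p=2Mg$, $N=24$, and $4wS$ in place of $S$. For these data, $z_1\le M\beta$, while $z_D\le M\beta+Mg$ and $p(1-1/D)\ge Mg$ for $D\ge2$. Thus $F_p(M\pi)\le M\beta$. After $p$ rounds we have

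$$M\pi x\le M\beta+Mg/4+w/4\le M(\beta+g/2).$$

One more round gives the assertion. □

We say that $(P,\pi)$ satisfies the *ray condition* if there is a vector $u\in\mathbb Z^n$ with $\pi u=-1$ such that the ray $x+\mathbb R_+u$ meets $P_I$ for every $x\in P$.

**Lemma 6.** *Under the ray condition, $\max\{\pi x:x\in P^{(p)}\}\ge F_p(\pi)$ for all $p\ge0$.*

**Proof.** Let $x\in P$ with $Dx\in\mathbb Z^n$, and put $x^t=x+t(1-1/D)u$. We must show that the maximum is at least $\pi x^p$. This is clear if $\pi x^p\le z_1(\pi)$. Otherwise the ray meets $P_I$ at a point $v$ beyond $x^p$, and we show by induction that $x^t\in P^{(t)}$ for $t\le p$.

Let $c\in\mathbb Z^n$, and let $\zeta$ be the maximum of $c$ over $P^{(t-1)}$. If $cu\ge0$, then $cx^t\le cv\le\lfloor\zeta\rfloor$. If $cu\le-1$, then, since $cx^{t-1}$ is a multiple of $1/D$,

$$cx^t\le cx^{t-1}-(1-1/D)\le\lfloor cx^{t-1}\rfloor\le\lfloor\zeta\rfloor.$$

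Hence $x^t$ satisfies every CG cut of $P^{(t-1)}$. □

**Proposition 2.** *Let $P$ be a nonempty rational polytope, let $\pi x\le\beta$ be an integral inequality valid for $P\cap\mathbb Z^n$, and let $0<\varepsilon<1$. Define $p^*$ by (2).*

*(i) The Chvátal rank of $\pi x\le\beta$ is at most $(1+\varepsilon)p^*+W$, where $W$ is bounded by a fixed polynomial in $n$, $1/\varepsilon$ and $\log S$.*

*(ii) Under the ray condition, this rank is at least $p^*$. Moreover, (10) and (11) hold with $\max\{\pi x:x\in P^{(p)}\}$ in place of $G_p(\pi)$.*

**Proof.** For $p\ge0$, we have $F_p(\pi)\le\beta$ if and only if $p\ge p^*$. Take $p=\max\{1,\lceil p^*\rceil\}$ and $N=\lceil12/\varepsilon\rceil$. By Proposition 1, $\pi x\le\beta+g$ holds on $P^{(p)}$ for an integer $g$ with

$$0\le g\le\min\{2S,\ 3p/N+E(N,S)\}.$$

Repeated use of Lemma 5 reduces $g$ to zero in at most $4g+(2w+1)(2+\log_2S)$ rounds. This proves (i). Part (ii) follows from Lemma 6 and the validity of tier-$p$ cuts on $P^{(p)}$. □

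To illustrate the ray condition, let $Y$ be an integral polytope and let $\psi$ be a maximum of finitely many rational affine functions. Consider

$$\min\{z:\ y\in Y,\ \psi(y)\le z\le\bar z,\ (y,z)\text{ integral}\},\tag{12}$$

where $\bar z\ge\max_Y\psi$ is an integer. The integer hull contains $Y\times\{\bar z\}$, so the ray condition holds for the objective $-z$, with $u$ the unit vector of $z$. Makespan scheduling, discrepancy minimization and min–max optimization over a list of cost scenarios on an integral polytope all have this form.

**Corollary.** *Let $\psi_D$ be the optimal value of (12) when its variables are only required to be multiples of $1/D$. The lower bound on $z$ after $p\ge1$ complete rounds equals*

$$\min_D\{\psi_D+p(1-1/D)\},$$

*up to the error in (11).*

The formula can be evaluated by integer programming in dimension $n+1$. For integers $p$ and $\beta$, we have $F_p(\pi)>\beta$ exactly when the system

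$$AX\le Db,\qquad D\ge1,\qquad\pi X-p(D-1)\ge\beta D+1$$

has an integral solution $(X,D)$. For fixed $n$, Lenstra's algorithm [17] and binary search therefore compute $\lceil F_p(\pi)\rceil$ and $\lceil p^*\rceil$ in polynomial time, with $p$ written in binary.

Part (ii) needs some hypothesis. For $P=[0,\frac12]\times\{0\}$ and $\pi=(T,1)$, the inequality $\pi x\le0$ has rank one, although $p^*=T$. The reason is that the cut $x_1\le0$ can be used with weight $T$. Our last result shows that, up to a factor of about two, it suffices to permit such reweighting polynomially many times.

Write $F_p(a;K)$ for (1) computed over a polytope $K$. Given $p$ and a coefficient bound $H$, define *stages* by $K_0=P$ and

$$K_{j+1}=\big\{x\in K_j:\ ax\le\lceil F_p(a;K_j)\rceil\ \text{ for all }a\in\mathbb Z^n\text{ with }\|a\|_\infty\le H\big\}.\tag{13}$$

Every $K_j$ contains $P_I$.

**Proposition 3.** *Let $P$ be a rational polytope of encoding length $L$ and Chvátal rank $r$, whose integer hull is full-dimensional. Let $0<\varepsilon<1$. There are integers $\Lambda$ and $p_0$, bounded by a fixed polynomial in $L$ and $1/\varepsilon$, with the following property. For every integer $p\ge p_0$ and $H=2^\Lambda p$, the least $k$ with $K_k=P_I$ satisfies*

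$$(1-\varepsilon)\frac rp\le k\le(2+\varepsilon)\frac rp+\Lambda.\tag{14}$$

The proof is given in the appendix. For $p=\max\{p_0,\lceil\varepsilon r/\Lambda\rceil\}$, the number of stages is $O(\Lambda/\varepsilon)$, and

$$(1-\varepsilon)r\le pk\le(2+2\varepsilon)r+\Lambda p_0.$$

## 4. Numerical examples

Consider first the example of Ben-Israel and Charnes [2] that is discussed in [14]. Here $P=\{x\ge0:3x_1+7x_2\le26\}$, and the desired facet is $x_1+3x_2\le10$. The linear programming value is $78/7$, and $z_2=11$ is attained at $(\frac12,\frac72)$. The term $D=2$ in (2) equals $2$, and every other term is at most $\frac32\cdot\frac87<2$. Thus $p^*=2$. By Lemma 1, two tiers are necessary, and this is the level at which the facet is obtained in [14].

The controlling denominator can change as the rounds proceed. For a large integer $T$, maximize $z$ subject to

$$0\le y\le1,\qquad0\le z\le\min\{18Ty,\ 8T-6Ty,\ 10T(1-y)\}.$$

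The ray condition holds with $u=(0,-1)$. We have $z_1=0$, $z_2=5T$ and $z_3=6T$, the last being the linear programming value. Hence

$$F_p=\max\{6T-\tfrac23p,\ \ 5T-\tfrac12p,\ \ 0\}.$$

Up to $o(T)$, the bound falls at rate $2/3$ for $6T$ rounds and at rate $1/2$ for the next $4T$. The inequality $z\le0$ has gap $6T$ and rank $(10+o(1))T$.

Finally, assign one job of integer length $T$ to one of $m\ge2$ machines so as to minimize the makespan. This is (12) with $Y$ the unit simplex, $\psi(y)=T\max_iy_i$ and $\bar z=T$. We have $\psi_D=T/D$ for $D\le m$, and $\psi_D\ge T/m$ for all $D$. Therefore $p^*=T$. For fixed $m$, the bound $z\ge T$ has rank $(1+o(1))T$, whereas its gap is $(1-1/m)T$. Thus the gap alone does not determine the leading term of the rank.

## 5. Summary and conclusions

We have shown that the strongest tier-$p$ cut over a rational polytope is given, up to a sublinear error, by the optima over the grids $D^{-1}\mathbb Z^n$, each charged $p(1-1/D)$. Under the ray condition, the same expression describes complete rounds of CG cuts and gives the leading term of the Chvátal rank whenever that rank is superpolynomial in the input length.

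Three questions remain. For general polytopes with full-dimensional integer hull, we have proved only the factor $2+\varepsilon$ in (14), and we do not know whether it can be replaced by $1+\varepsilon$. The exponent $5/6$ in (11) has not been optimized, and we do not know whether the error admits a bound that is polynomial in the input length alone. Lastly, evaluating (1) requires integer programming, so the results measure the strength of tier cuts without supplying a practical separation routine.

## Appendix

**Proof of Proposition 3.** We first choose $\Lambda$ sufficiently large, and then $p_0$. Throughout, "polynomial" means polynomial in $L$ and $1/\varepsilon$.

*The left inequality.* Each $K_j$ is described by the rows of $P$ and by integral rows with normals bounded by $H$. Its parameter $\log S$ is therefore polynomial in $L$ plus $O(\log H)$, regardless of the number of rows. Each inequality in (13) has $p^*\le p$ over $K_j$. By Proposition 2(i) with $\varepsilon/2$, its rank over $K_j$ is at most $(1+\varepsilon)p$, provided that $p_0$ is a large enough polynomial. Induction on $j$ gives $r\le(1+\varepsilon)pk$, which implies the left inequality.

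*Notation for the right inequality.* From now on, put $k=\lfloor(2+\varepsilon)r/p\rfloor+\Lambda$. We shall prove that $K_k=P_I$. Let

$$\theta=\frac\varepsilon{20},\qquad\gamma=1+\theta,\qquad s=\frac p2-1,\qquad\mu=\frac{1+4\theta}s,\qquad\Delta=\Big\lceil\frac{34n^2}{\theta^2}\Big\rceil.$$

We may assume that $s\ge2$ and $\mu\le(2+\varepsilon)/p$.

Let $x^*$ be the barycenter of $n+1$ affinely independent integer points of $P$. Choose $R$ and $\rho_0$ with

$$x^*+[-\rho_0,\rho_0]^n\subseteq P_I\subseteq P\subseteq[-R,R]^n,$$

and put $\Gamma=\max\{2R/\rho_0,\ n+2\}$. We can take $\log R$ and $\log(1/\rho_0)$ polynomial. If $f=\beta-ax$ is nonnegative on $P_I$, then

$$f(x^*)\ge\rho_0\|a\|_1,\qquad|f(x)-f(x^*)|\le\Gamma f(x^*)\quad(x\in P).\tag{15}$$

If $f$ is also integral and nonzero, then $f(x^*)\ge1/(n+1)$.

The facets of $P_I$ have integral descriptions of polynomial length [21, Chapter 17]. By Proposition 2(i), $\log(r+1)$ is then polynomial. Put $\eta=2^{-\Lambda}/\rho_0$. Since $k\le3r+\Lambda$, a polynomial choice of $\Lambda$ ensures that $k\eta\le\theta$, and that every such facet inequality $f=\beta-ax\ge0$ has $\|a\|_\infty\le H$ and $k\eta f(x^*)\le1/2$.

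For affine $f\ge0$ on $P_I$ and $0\le j\le k$, define the adjusted violation

$$\delta_j(f)=\max_{x\in K_j}(-f(x))-j\eta f(x^*).$$

It is convex and positively homogeneous in $f$, and

$$\delta_j(f)\le\Gamma f(x^*),\qquad\delta_j(f)\le\delta_j(f+c)+(1+\theta)c\quad(c\ge0).\tag{16}$$

**Lemma A.1.** *If $f\ge0$ on $P_I$ is integral, $j\ge1$ and $\delta_j(f)>0$, then $\delta_{j-1}(f)\ge\delta_j(f)+s$.*

**Proof.** Write $f=\beta-ax$. If $\|a\|_\infty>H$, then $\eta f(x^*)\ge p$ by (15), which suffices. Otherwise $f$ is violated on $K_j$, so (13) gives $F_p(a;K_{j-1})>\beta\ge z_1(a)$. The maximum in (1) is then attained with $D\ge2$. Hence $\max_{K_j}ax\le\max_{K_{j-1}}ax-p/2+1$. □

For real $J\ge0$, let $\mathcal H(t,J)$ be the assertion that

$$\delta_j(f)\le\gamma^{J-j}f(x^*)\quad\text{for }0\le j\le k\text{ and all affine }f\ge0\text{ on }P^{(t)}.$$

Clearly $\mathcal H(0,0)$ holds. The polytope $P^{(t+1)}$ is defined by finitely many CG cuts of $P^{(t)}$ [21, Chapter 23], and the constant $1$ is such a cut. By Farkas' lemma, every affine $f\ge0$ on $P^{(t+1)}$ is a nonnegative combination of CG cuts of $P^{(t)}$. Thus, to bound $\delta_j(f)$ by a linear function of $f$ for all these $f$, it suffices to treat the CG cuts.

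**Lemma A.2.** *$\mathcal H(t,J)$ implies $\mathcal H(t+1,\,J+1+\log_\gamma\Gamma)$.*

**Proof.** The case $j=0$ follows from (16). Let $j\ge1$, and let $f$ be a CG cut of $P^{(t)}$ with $\delta_j(f)>0$. By Lemma A.1 and (16),

$$\delta_j(f)\le\delta_{j-1}(f+1)\le\gamma^{J+1-j}(f(x^*)+1)\le\gamma^{J+1-j}(n+2)f(x^*).\qquad\square$$

The loss per round is much smaller while the volume remains nearly constant.

**Lemma A.3.** *Let $t_1\le t_2$ and $\operatorname{vol}P^{(t_1)}\le2\operatorname{vol}P^{(t_2)}$. Then $\mathcal H(t_1,J)$ implies*

$$\mathcal H\big(t_2,\ J+\mu(t_2-t_1)+\Delta+\log_\gamma(1+\Gamma)\big).$$

**Proof.** Let $x^\circ$ be the centroid of $P^{(t_2)}$. For affine $f$, let $w(f)$ be its maximum minus its minimum on $P^{(t_1)}$.

The volume of a convex body lies between $1/n$ and $1$ times the product of its width in a given direction and its largest section orthogonal to that direction. Hence the range of $f$ on $P^{(t_2)}$ has length at least $w(f)/(2n)$. The value at the centroid is at least a fraction $1/(n+1)$ of this length above the minimum. Consequently, if $f\ge0$ on $P^{(t_2)}$, then

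$$w(f)\le4n^2f(x^\circ),\qquad f(x^*)\le f(x^\circ)+w(f)\le5n^2f(x^\circ).\tag{17}$$

Put $J_t=J+\Delta+\mu(t-t_1)$. We prove by induction on $t\in[t_1,t_2]$ that

$$\delta_j(f)\le\theta\gamma^{J_t-j}f(x^\circ)\quad\text{for }J_t\le j\le k\text{ and all }f\ge0\text{ on }P^{(t)}.\tag{18}$$

For $t=t_1$, this follows from $\mathcal H(t_1,J)$, (17) and $\theta\gamma^\Delta\ge5n^2$.

Suppose that (18) holds for some $t<t_2$ and fails for $t+1$. It then fails for a CG cut $f$ of $P^{(t)}$. Let $j\ge J_{t+1}$ be the least index at which it fails for $f$, and put $\delta=\delta_j(f)>0$ and $m=f(x^\circ)$.

We first show that $m$ is large. Lemma A.1 gives $\delta_{j-\Delta}(f)\ge\Delta s$. Choose $c\in[0,w(f)]$ with $f+c\ge0$ on $P^{(t_1)}$. Since $j-\Delta\ge J$, we obtain from $\mathcal H(t_1,J)$, (16) and (17) that

$$\Delta s\le\delta_{j-\Delta}(f+c)+2c\le f(x^*)+3c\le17n^2m.$$

Thus $m\ge2s/\theta^2$.

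Next, $\delta\ge s/\theta$. Indeed, if $j-1\ge J_{t+1}$, then Lemma A.1 and the minimality of $j$ give $\delta+s\le\delta_{j-1}(f)<\gamma\delta$. Otherwise, the failure of (18) gives $\delta>\theta m/\gamma\ge s/\theta$.

Now apply (18) at time $t$ to $f+1$. By (16),

$$\delta-(1+\theta)\le\theta\gamma^{J_t-j}(m+1)<\gamma^{-\mu}\Big(1+\frac1m\Big)\delta.$$

With $y=(1+\theta)\theta/s$, this implies $\gamma^\mu(1-y)<1+\theta^2/(2s)$. Since $1/(1-y)\le1+\theta$, taking logarithms gives

$$\mu\ln\gamma<\frac\theta s\Big((1+\theta)^2+\frac\theta2\Big)\le\frac\theta s(1+3\theta).$$

But $\ln\gamma\ge\theta/(1+\theta/2)$ and $1+4\theta\ge(1+3\theta)(1+\theta/2)$, a contradiction. This proves (18).

For $j\ge J_{t_2}$, the lemma follows from (18), because $f(x^\circ)\le(1+\Gamma)f(x^*)$ by (15). For $j<J_{t_2}$, it follows from (16). □

We can now finish the proof. The volumes of the closures lie between $1/n!$ and $(2R)^n$. Hence $\{0,\dots,r\}$ splits into polynomially many intervals on each of which $\lfloor\log_2\operatorname{vol}P^{(t)}\rfloor$ is constant. Apply Lemma A.3 within these intervals and Lemma A.2 between them. This yields $\mathcal H(r,\,\mu r+\Lambda_0)$, where $\Lambda_0$ is polynomial and does not depend on $\Lambda$ or $p$.

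Let $f=\beta-ax\ge0$ be one of the integral facet inequalities of $P_I=P^{(r)}$. We may require that $\Lambda\ge\Lambda_0+2+\log_\gamma(2f(x^*))$ for all of them. Since $k-1\ge\mu r+\Lambda-2$, we get $\delta_{k-1}(f)\le1/2$. Together with $k\eta f(x^*)\le1/2$, this gives $ax\le\beta+1$ on $K_{k-1}$. Therefore

$$F_p(a;K_{k-1})\le\max\{\beta,\ \beta+1-p/2\}=\beta,$$

and $f\ge0$ on $K_k$ by (13). Hence $K_k=P_I$. □

## References

[1] W. Banaszczyk, New bounds in some transference theorems in the geometry of numbers, Math. Ann. 296 (1993) 625–635.

[2] A. Ben-Israel, A. Charnes, On some problems of diophantine programming, Cahiers Centre Études Rech. Opér. 4 (1962) 215–280.

[3] A. Bhardwaj, V. Narayanan, A polynomial bound on split rank, arXiv:2611.16231, 2026.

[4] A. Bockmayr, F. Eisenbrand, Cutting planes and the elementary closure in fixed dimension, Math. Oper. Res. 26 (2001) 304–312.

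[5] V. Chvátal, Edmonds polytopes and a hierarchy of combinatorial problems, Discrete Math. 4 (1973) 305–337.

[6] V. Chvátal, W. Cook, M. Hartmann, On cutting-plane proofs in combinatorial optimization, Linear Algebra Appl. 114/115 (1989) 455–499.

[7] M. Conforti, A. Del Pia, M. Di Summa, Y. Faenza, R. Grappe, Reverse Chvátal–Gomory rank, SIAM J. Discrete Math. 29 (2015) 166–181.

[8] W. Cook, C.R. Coullard, Gy. Turán, On the complexity of cutting-plane proofs, Discrete Appl. Math. 18 (1987) 25–38.

[9] W. Cook, A.M.H. Gerards, A. Schrijver, É. Tardos, Sensitivity theorems in integer linear programming, Math. Program. 34 (1986) 251–264.

[10] A. Del Pia, A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube, arXiv:2609.32210, 2026.

[11] F. Eisenbrand, On the membership problem for the elementary closure of a polyhedron, Combinatorica 19 (1999) 297–300.

[12] F. Eisenbrand, A.S. Schulz, Bounds on the Chvátal rank of polytopes in the 0/1-cube, Combinatorica 23 (2003) 245–261.

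[13] S. Garzón Mora, C. Haase, Fine polyhedral adjunction theory, preprint, 2023.

[14] F. Glover, H.D. Sherali, Chvátal–Gomory-tier cuts for general integer programs, Discrete Optim. 2 (2005) 51–69.

[15] R.E. Gomory, Outline of an algorithm for integer solutions to linear programs, Bull. Amer. Math. Soc. 64 (1958) 275–278.

[16] Y.T. Lee, M.-C. Yue, Universal barrier is $n$-self-concordant, Math. Oper. Res. 46 (2021) 1129–1148.

[17] H.W. Lenstra Jr., Integer programming with a fixed number of variables, Math. Oper. Res. 8 (1983) 538–548.

[18] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[19] Yu. Nesterov, A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, Philadelphia, 1994.

[20] T. Rothvoß, L. Sanità, 0/1 polytopes with quadratic Chvátal rank, Oper. Res. 65 (2017) 212–220.

[21] A. Schrijver, Theory of Linear and Integer Programming, Wiley, Chichester, 1986.
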